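# A NOTE ON THE OPTIMAL COST OF TUNING ON-LINE SHIFTING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet [2] showed that the parameter of FIXED-SHARE can be tuned on-line at an additional regret of $\frac12\ln T+O(1)$. We reduce this cost for realizable, quasi-convex losses when predictions have a fixed dimension $m-1$ and there are $n>m$ experts, for instance three or more experts predicting in $[0,1]$. The cost becomes $\frac14\ln T+O(1)$, using $O(nT^{1/4})$ weights, if $T$ is known, and $\frac14\ln T+O(\ln\ln T)$ otherwise. For the log loss on $m<n$ outcomes the constant $\frac14$ is optimal. For this loss and a given horizon, we also determine exactly which regret bounds, nondecreasing in the number of shifts, can be guaranteed, and we attain each of them with polynomially many arithmetic operations.

## 1. SETTING

We work in the framework of Herbster and Warmuth [6]. At trial $t$, the $n$ experts reveal predictions $\xi_{t,i}\in X$, the algorithm chooses its own prediction in $X$, and an outcome $y_t$ is observed. Predicting $\xi$ costs $L(y_t,\xi)\in[0,\infty]$. Two conditions are in force throughout.

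- The loss is $(c,\eta)$-realizable, as in [6]: for all $\xi_1,\dots,\xi_n\in X$ and every probability vector $v$, some $\xi\in X$ satisfies $L(y,\xi)\le -c\ln\sum_i v_ie^{-\eta L(y,\xi_i)}$ for all $y$.
- $X$ is a compact convex subset of $\mathbb R^{m-1}$ with $2\le m<n$, and the sublevel sets of each $L(y,\cdot)$ are closed and convex.

For $n\ge3$, the square, relative entropy and Hellinger losses on $[0,1]$ used in [6] satisfy both conditions with $m=2$. The log loss on $m<n$ outcomes satisfies them with $c=\eta=1$.

Let $L_{1..T,A}$ be the total loss of the algorithm. For a sequence of experts $\boldsymbol e_T=e_1,\dots,e_T$ with finite total loss $L_{1..T,\boldsymbol e_T}$, define the regret
$$R_T=\tfrac1c L_{1..T,A}-\eta L_{1..T,\boldsymbol e_T}.$$
In regret bounds, $k$ denotes the number of shifts of $\boldsymbol e_T$. Put
$$B_\tau(k)=\ln n+k\ln(n-1)+k\ln\frac\tau k+(\tau-k)\ln\frac{\tau}{\tau-k}.$$
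If $k$ and $T\ge2$ are known, FIXED-SHARE with $\alpha=\hat\alpha:=k/(T-1)$ guarantees $R_T\le B_{T-1}(k)$ [6]. Without this knowledge, Theorem 3 of [2] gives
$$R_T\le B_{T-1}(k)+\tfrac12\ln(T-1)+\ln2.\tag{1}$$
Related mixtures appear in [14, 15]. For known $T$, the additional term $\frac12\ln T+O(1)$ is obtained in [11, 12] with $O(\sqrt T)$ copies of FIXED-SHARE; see [8] for a survey. Optimality of FIXED-SHARE is studied in [1] for the mix loss, where only weights are played.

All these methods choose their weights before looking at the current predictions. Ours exploit the fact that $n>m$ experts cannot all bet on different outcomes. The following lemma turns this fact into an algorithm.

Write $a_{t,i}=e^{-\eta L(y_t,\xi_{t,i})}$. A *potential* is a sequence $\Phi_0\in[0,1]$, $\Phi_t=\varphi_t(a_t)$, where $\varphi_t:\mathbb R_+^n\to\mathbb R_+$ is determined by $a_1,\dots,a_{t-1}$, is convex, nondecreasing and positively homogeneous, and satisfies
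$$\sum_{j=1}^m\varphi_t(\mathbf 1_{E_j})\le\Phi_{t-1}\tag{2}$$
for every partition $E_1,\dots,E_m$ of the experts. Empty parts are allowed. An average of potentials is a potential.

**Lemma 1.** *For every potential there is an algorithm with $L_{1..T,A}\le-c\ln\Phi_T$ for all $T$.*

*Proof.* Consider nonnegative vectors $p^1,\dots,p^m$. Those with $\sum_jp^j=\mathbf 1$ form a polytope whose vertices are the partitions. By convexity, (2) holds on the whole polytope. Monotonicity and homogeneity then give, for arbitrary nonnegative $p^j$,
$$\sum_j\varphi_t(p^j)\le\Phi_{t-1}\max_i\sum_jp^j_i.\tag{3}$$
If $\Phi_{t-1}=0$, all later values vanish and there is nothing to prove. Otherwise let $a_i(y)=e^{-\eta L(y,\xi_{t,i})}$, and set
$$g(y)=\varphi_t(a(y))/\Phi_{t-1},\qquad C_y=\{\xi\in X:L(y,\xi)\le-c\ln g(y)\}.$$
Fix outcomes $z_1,\dots,z_m$. For every probability vector $\mu$, inequality (3) with $p^j=\mu_ja(z_j)$ gives
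$$\sum_j\mu_jg(z_j)\le\max_i\sum_j\mu_ja_i(z_j).$$
By the minimax theorem, some probability vector $v$ satisfies $g(z_j)\le\sum_iv_ia_i(z_j)$ for all $j$. By realizability, $C_{z_1},\dots,C_{z_m}$ have a common point.

The sets $C_y$ are compact and convex in $\mathbb R^{m-1}$, so by Helly's theorem they all have a common point. Predicting it costs at most $-c\ln(\Phi_t/\Phi_{t-1})$. Summing over $t$ finishes the proof. □

For the log loss, (3) gives $\sum_yg(y)\le1$, and one simply predicts proportionally to $g$. This takes $m$ evaluations of $\varphi_t$. Running times below refer to this loss and count arithmetic operations.

## 2. FIXED α

For $0<\alpha\le1-1/m$, let
$$x=\frac{\alpha}{(n-1)(1-\alpha)}<1,\qquad\lambda=\frac{1-\alpha^2/m^2}{1-\alpha}.$$
We replace the sum in the Share Update by a maximum. Starting from $w_{1,i}=1$, set
$$w_{t+1,i}=\max\Big\{a_{t,i}w_{t,i},\ x\max_ja_{t,j}w_{t,j}\Big\}.\tag{4}$$
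This is a Viterbi recursion, and it is close to the projection update of [7]. Each $w_t$ satisfies $\min_iw_{t,i}\ge x\max_iw_{t,i}$.

**Lemma 2.** *Let $w\ge0$ have total weight $W$ and satisfy $\min_iw_i\ge x\max_iw_i$. Let $W_E$ be the total weight after applying (4) to $w$ with $a=\mathbf 1_E$. Then every partition satisfies $\sum_{j=1}^mW_{E_j}\le\lambda W$.*

*Proof.* We may assume $M=\max_iw_i>0$. Let $M_j$ be the largest weight in $E_j$, or $0$ if $E_j$ is empty, and let $U=W-\sum_jM_j$. We have $W_{E_j}\le\sum_{i\in E_j}w_i+(n-1)xM_j$, so
$$\sum_jW_{E_j}\le W+(n-1)x(W-U)=\frac{W-\alpha U}{1-\alpha}.$$
Since $U$ is a sum of at least $n-m$ weights, $U\ge(n-m)xM$. Also $W\le mM+U$. Therefore
$$\frac UW\ge\frac{(n-m)x}{m+(n-m)x}\ge\frac{(n-m)x}{m(1+(n-1)x)}=\frac{(n-m)\alpha}{m(n-1)}\ge\frac\alpha{m^2},$$
where the last step uses $n\ge m+1$. □

It follows that $\Phi^\alpha_t=\sum_iw_{t+1,i}/(n\lambda^t)$ is a potential. Following $\boldsymbol e_T$ through (4) gives $\max_iw_{T+1,i}\ge x^ke^{-\eta L_{1..T,\boldsymbol e_T}}$. The other $n-1$ weights are each at least $x$ times this maximum. Hence
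$$\Phi_T^\alpha\ge\rho_\alpha(T,k)\,e^{-\eta L_{1..T,\boldsymbol e_T}},\qquad\rho_\alpha(T,k)=\frac{x^k}{n(1-\alpha)\lambda^T}.\tag{5}$$
Writing $\mathrm{kl}$ for the binary relative entropy, we have for $T\ge2$
$$-\ln\rho_\alpha(T,k)\le B_{T-1}(k)+(T-1)\,\mathrm{kl}(\hat\alpha\|\alpha)-\frac{T\alpha^2}{m^2}.\tag{6}$$
The first two terms are the bound of FIXED-SHARE. The last term is a gain, which will pay for a coarse choice of $\alpha$.

For very frequent shifts we use the potential $\Phi^\circ_t=m^{-t}\prod_{r\le t}\max_ia_{r,i}$, which gives $R_T\le T\ln m$. Comparing term by term, and using $n-1\ge m$, we get
$$T\ln m\le B_{T-1}(k)\qquad\text{if }\hat\alpha\ge1-1/m.\tag{7}$$

## 3. TUNING α

As in [2], we now keep a weight for each expert and each number of shifts. Our coefficients depend on one more index, which comes from the case of experts who are either right or wrong.

In that case, let $k$ be the least number of shifts of an error-free sequence of experts. Call *leaders* the experts at which such a sequence can end, and let $S$ be the set of leaders. The *state* is $(k,s)$ with $s=|S|$, starting from $(0,n)$. If $E$ is the set of experts who are right at the next trial, the state becomes
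$$\begin{cases}(k,|E\cap S|)&\text{if }E\cap S\ne\emptyset,\\(k+1,|E|)&\text{if }E\cap S=\emptyset\text{ and }E\neq\emptyset,\\ \text{void}&\text{if }E=\emptyset.\end{cases}\tag{8}$$

The *balanced partition* into $m$ parts is defined as follows. If $s\ge m$, the leaders are spread as evenly as possible and the other experts are placed arbitrarily. If $s<m$, each leader forms its own part, and the other experts are spread as evenly as possible over the remaining $m-s$ parts. No part is empty.

For a function $G\ge0$ of the state, set $G(\text{void})=0$ and $G(k,0)=G(k+1,n)$. Call $G$ *regular* if each $G(k,\cdot)$ is nondecreasing and concave on $\{0,\dots,n\}$. Let $\Gamma G(k,s)$ be the sum of $G$ over the $m$ states (8) produced by the parts of the balanced partition.

**Lemma 3.** *Let $G$ be regular. From a state $(k,s)$, the sum of $G$ over the states produced by any partition into $m$ parts is at most $\Gamma G(k,s)$. Moreover, $\Gamma G$ is regular.*

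*Proof.* Extend $g=G(k,\cdot)$ and $h=G(k+1,\cdot)$ piecewise linearly to $[0,n]$, and note that $0\le h\le g(0)$. For $F=\Gamma G(k,\cdot)$ we have
$$F(s)=\begin{cases}s\,g(1)+(m-s)\,h\big(\frac{n-s}{m-s}\big)&\text{if }0\le s<m,\\[2pt] m\,g(s/m)&\text{if }m\le s\le n.\end{cases}\tag{9}$$
The case $s=0$ holds because $F(0)=\Gamma G(k+1,n)=m\,h(n/m)$.

Take any partition. A part with $l\ge1$ leaders contributes $g(l)$. A part with $r$ experts and no leader contributes at most $h(r)\le g(0)$. If $s\ge m$, Jensen's inequality bounds the total by $m\,g(s/m)$.

If $s<m$, suppose that $j\le s$ parts contain leaders. Concavity gives $g(l)\le g(1)+(l-1)(g(1)-g(0))$, so these parts contribute at most $s\,g(1)-(s-j)g(0)$. Bound $s-j$ of the other parts by $g(0)$ each. The last $m-s$ parts hold at most $n-s$ experts, so they contribute at most $(m-s)h(\frac{n-s}{m-s})$. The total is at most $F(s)$.

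It remains to prove regularity. The function $F$ is concave on $\{0,\dots,m-1\}$, because $(u,v)\mapsto v\,h(u/v)$ is jointly concave. It is concave and nondecreasing on $\{m,\dots,n\}$. At the junction,
$$\begin{aligned}F(m-1)-F(m-2)&=g(1)+h(n-m+1)-2h\big(\tfrac{n-m+2}2\big),\\F(m)-F(m-1)&=g(1)-h(n-m+1),\\F(m+1)-F(m)&=g(2)-g(1).\end{aligned}$$
The first increment is at least the second because $h$ is nondecreasing. The second is at least $g(1)-g(0)$, which is at least the third. So $F$ is concave on $\{0,\dots,n\}$. Its last increment is nonnegative, so it is also nondecreasing. □

The following condition takes the place of the recursion on the prior in [2].

**Assumption 1.** *The functions $G_0,G_1,\dots$ (finitely or infinitely many) are regular and satisfy*
$$G_0(0,n)\le1,\qquad\Gamma G_t\le G_{t-1}.$$

This assumption is preserved by averaging, and in particular by integration against a prior on $\alpha$.

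### 3.1. Updates for Regular Coefficients

Let $V_{t,i,k}$ be the largest value of $\prod_{r<t}a_{r,e_r}$ over the sequences $e_1,\dots,e_t$ that end at $e_t=i$ and have at most $k$ shifts. Then $V_{1,i,k}=1$ for $k\ge0$ and, with $V_{t,i,-1}=0$,
$$V_{t+1,i,k}=\max\Big\{a_{t,i}V_{t,i,k},\ \max_ja_{t,j}V_{t,j,k-1}\Big\}.\tag{10}$$
For $k\ge t$, the weight $V_{t+1,i,k}$ depends on neither $i$ nor $k$. Write $V_{t,(s),k}$ for the $s$-th largest of $V_{t,1,k},\dots,V_{t,n,k}$.

**Theorem 1.** *Under Assumption 1,*
$$\Phi_t=\sum_{k=0}^{t-1}\sum_{s=1}^n\big(G_t(k,s)-G_t(k,s-1)\big)V_{t+1,(s),k}+G_t(t,n)V_{t+1,1,t}$$
*is a potential. Its algorithm satisfies, for every sequence with $k$ shifts,*
$$R_T\le-\ln G_T(k,1).$$
*Given the coefficients $G_t$, trial $t$ requires $O(nt)$ weights and, for the log loss, $O(mnt\log n)$ operations.*

*Proof.* By (10), each $V_{t+1,i,k}$ is a maximum of nonnegative linear forms in $a_t$. By regularity, the coefficients of each inner sum are nonnegative and nonincreasing in $s$. The inner sum is therefore the maximum, over all orderings of the experts, of the corresponding weighted sum. So $\Phi_t$ is convex, nondecreasing and homogeneous in $a_t$.

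To check (2), we decompose the weights into level sets. For $u\ge0$, let $k$ be the least index for which $S=\{i:V_{t+1,i,k}>u\}$ is nonempty, and put $\sigma_t(u)=(k,|S|)$. If there is no such index, $\sigma_t(u)$ is void.

Changing the last expert of a sequence adds at most one shift and does not affect the product defining $V$. Hence $V_{t+1,i,l}>u$ for all $i$ and all $l>k$. Writing each weight as $V=\int_0^\infty\mathbf 1[V>u]\,du$, the sums telescope and give
$$\Phi_t=\int_0^\infty G_t(\sigma_t(u))\,du.\tag{11}$$

Now let $\sigma_{t-1}(u)=(k,|S|)$ and $a_t=\mathbf 1_E$, and apply (10).

- If $E$ meets $S$, the first nonempty level set has index $k$ and equals $E\cap S$.
- If $E$ is nonempty and misses $S$, it has index $k+1$ and equals $E$.
- If $E$ is empty, all weights vanish.

Thus $\sigma_t(u)$ follows rule (8). A void state stays void. By (11) and Lemma 3, every partition satisfies
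$$\sum_j\varphi_t(\mathbf 1_{E_j})\le\int_0^\infty\Gamma G_t(\sigma_{t-1}(u))\,du\le\Phi_{t-1}.$$
Since $\Phi_0=G_0(0,n)\le1$, we have a potential.

Finally, let $\boldsymbol e_T$ have $k$ shifts. For $u<e^{-\eta L_{1..T,\boldsymbol e_T}}$ we have $V_{T+1,e_T,k}>u$, so the first coordinate of $\sigma_T(u)$ is at most $k$. Regularity gives $G_T(\sigma_T(u))\ge G_T(k,1)$. By (11), $\Phi_T\ge G_T(k,1)e^{-\eta L_{1..T,\boldsymbol e_T}}$, and Lemma 1 gives the bound. Each evaluation of $\varphi_t$ sorts $t$ lists of length $n$. □

### 3.2. Applications

We give three families of coefficients. The first is for a known horizon. A word in $\{1,\dots,m\}^T$ determines a path of states from $(0,n)$, each letter selecting a part of the current balanced partition. Let $N_{T,k}$ be the number of words whose final state has first coordinate $k$.

**Proposition 1.** *Let $b:\{0,1,\dots\}\to(-\infty,\infty]$ be nondecreasing, with $\sum_kN_{T,k}e^{-b(k)}\le1$. Then Assumption 1 holds for*
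$$G_T(k,s)=e^{-b(k)}\quad(s\ge1),\qquad G_{t-1}=\Gamma G_t\quad(1\le t\le T).$$
*The coefficients needed in Theorem 1 can be tabulated in $O(nT^2)$ operations.*

*Proof.* The function $G_T$ is regular because $G_T(k,0)=e^{-b(k+1)}\le e^{-b(k)}$. By Lemma 3, so is every $G_t$. Unfolding the recursion gives $G_0(0,n)=\sum_kN_{T,k}e^{-b(k)}$. Only the entries with $k\le t$ are needed, and (9) computes each in constant time. □

The same recursion, started from the indicator of $\{k\le K\}$, computes $\sum_{k\le K}N_{T,k}$.

**Proposition 2.** *With $\alpha$, $x$ and $\lambda$ as in Section 2, Assumption 1 holds for*
$$G_t(k,s)=\frac{x^k\,(s+(n-s)x)}{n\lambda^t},$$
*and $G_T(k,1)=\rho_\alpha(T,k)$. It also holds for $G_t(k,s)=m^{-t}$.*

*Proof.* The formula is affine and nondecreasing in $s$, and at $s=0$ it equals $G_t(k+1,n)$. So $G_t$ is regular, and $G_0(0,n)=1$.

The numerator is the total weight of the vector equal to $x^k$ on the leaders and to $x^{k+1}$ elsewhere. Update (4) with $a=\mathbf 1_E$ maps this vector to the corresponding vector for the state (8). Lemma 2 therefore gives $\Gamma G_t\le G_{t-1}$. The remaining claims are immediate. □

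**Proposition 3.** *Let $m=2$ and $0<\alpha\le\frac12$. Put $\theta=1+\log_2(1-\alpha)$ and $\beta=\frac{\alpha}{1-\alpha}(n-1)^{-\theta}$. Assumption 1 holds for*
$$G_t(k,s)=(1-\alpha)^t\beta^k(s/n)^\theta\qquad(s\ge1),$$
*and*
$$G_T(k,1)=\frac{\alpha^k(1-\alpha)^{T-k-\log_2n-k\log_2(n-1)}}{n(n-1)^k}.\tag{12}$$

*Proof.* We have $G_0(0,n)=1$, $0\le\theta<1$ and $2^\theta=2(1-\alpha)$. Up to a factor, $G_t(k,\cdot)$ is the function $f$ with $f(s)=s^\theta$ for $s\ge1$ and
$$f(0)=\frac\alpha{1-\alpha}\Big(\frac n{n-1}\Big)^\theta\le2\alpha.$$
Thus $f(0)\le f(1)$ and $f(0)+f(2)\le2f(1)$, so $G_t$ is regular.

For $s\ge2$ we have $f(\lceil s/2\rceil)+f(\lfloor s/2\rfloor)\le2(s/2)^\theta=f(s)/(1-\alpha)$. For $s=1$ we have $f(1)+\beta f(n-1)=f(1)/(1-\alpha)$. Hence $\Gamma G_t\le G_{t-1}$. Formula (12) follows from $z^{-\theta}=z^{-1}(1-\alpha)^{-\log_2z}$. □

## 4. BOUNDS

We first treat one-dimensional predictions, which is the case considered in [6]. Here the number $T-1$ in (1) can be replaced by
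$$T_k=\lceil T-\log_2n-k\log_2(n-1)\rceil.$$

**Theorem 2.** *Let $m=2$ and $n\ge3$. There is an algorithm, knowing neither $T$ nor $k$, that always satisfies $R_T\le(T+1)\ln2$ and, whenever $T_k\ge\max(2k,1)$,*
$$R_T\le B_{T_k}(k)+\tfrac12\ln T_k+\ln2.$$

*Proof.* Let $\alpha'$ have the $(\frac12,\frac12)$-Dirichlet distribution and let $\alpha=\min(\alpha',\frac12)$. Apply Theorem 1 to the average of the coefficients of Proposition 3. The value $\alpha=\frac12$ has probability $\frac12$ and gives $G_T(k,1)=2^{-T}$. This proves the first bound.

For the second, (12) is at least $\alpha^k(1-\alpha)^{T_k-k}/(n(n-1)^k)$. When $T_k\ge2k$, this expression is nonincreasing on $[\frac12,1]$, so replacing $\alpha$ by $\alpha'$ can only decrease it. We conclude by taking $\tau=T_k$ in the Krichevsky–Trofimov inequality [16, Lemma 1], which states that for integers $\tau\ge1$ and $0\le k\le\tau$,
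$$\frac1\pi\int_0^1z^{k-1/2}(1-z)^{\tau-k-1/2}dz\ge\frac1{2\sqrt\tau}\Big(\frac k\tau\Big)^k\Big(\frac{\tau-k}\tau\Big)^{\tau-k}.\qquad\square$$

This guarantee is never worse than (1). If $T_k\ge\max(2k,1)$, then $T_k\le T-1$ and $\partial_\tau B_\tau(k)\ge k/\tau$ show that it saves at least $k(T-1-T_k)/T$. This is about $k^2\log_2(n-1)/T$, so the saving is linear in $T$ when $k$ is proportional to $T$. In the remaining case, $T\ln2\le B_{T-1}(k)$. For $2k>T-1$ this is (7). For $2k\le T-1$ it follows from $T_k\le2k$, because the last two terms of $B_{T-1}(k)$ sum to at least $2k\ln2$.

We now bound the cost of tuning uniformly in $k$, in any dimension.

**Theorem 3.** *Let $2\le m<n$ and $T\ge2$.*

*(a) There is an algorithm, knowing $T$ but not $k$, such that for all $k$*
$$R_T\le B_{T-1}(k)+\tfrac14\ln T+\ln(5m)+1.$$
*It keeps $O(mnT^{1/4})$ weights and, for the log loss, uses $O(m^2nT^{1/4})$ operations per trial.*

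*(b) There is an algorithm, knowing neither $T$ nor $k$, such that for all $T\ge2$ and all $k$*
$$R_T\le B_{T-1}(k)+\tfrac14\ln T+2\ln\ln\big(22\sqrt{mT}\big)+\ln(10m)+1.$$

*Proof.* Define the nondecreasing function
$$\delta(u)=\frac{\max(u^2/m,\ T^{-1/2})}{2\sqrt m},\qquad u\ge0.$$
Call $\alpha\in(0,1-1/m]$ *good* if $0\le\sqrt\alpha-\sqrt{\hat\alpha}\le\delta(\sqrt\alpha)$. For such an $\alpha$,
$$\mathrm{kl}(\hat\alpha\|\alpha)\le\frac{(\alpha-\hat\alpha)^2}{\alpha(1-\alpha)}\le4m\,\delta(\sqrt\alpha)^2\le\frac{\alpha^2}{m^2}+\frac1T.$$
By (6), every good $\alpha$ satisfies
$$-\ln\rho_\alpha(T,k)\le B_{T-1}(k)+1.\tag{13}$$

(a) Put $u_1=\sqrt{1-1/m}$ and $u_{j+1}=u_j-\delta(u_j)$, and let $u_J$ be the last positive term. For $j<J$, the integral of $1/\delta$ over $[u_{j+1},u_j]$ is at least $1$. Hence
$$J-1\le\int_0^\infty\frac{du}{\delta(u)}=4mT^{1/4}.$$
Apply Lemma 1 to the uniform average of $\Phi^\circ$ and the potentials $\Phi^\alpha$ with $\alpha=u_1^2,\dots,u_J^2$. There are $J+1\le5mT^{1/4}$ of them, each evaluated in $O(n)$ operations. Averaging adds at most $\ln(J+1)$ to the regret bound of any one of them.

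If $\hat\alpha\le1-1/m$, then $\sqrt{\hat\alpha}\in[u_{j+1},u_j]$ for some $j\le J$. So $u_j^2$ is good, and (5) and (13) apply. Otherwise we use $\Phi^\circ$ and (7).

(b) Draw $u$ from the probability density $1/(u\ln^2(2e/u))$ on $(0,2]$ and set $\alpha=\min(u^2,1-1/m)$. Average the coefficients of Proposition 2 over this prior, mix the result equally with $m^{-t}$, and apply Theorem 1. The case $\hat\alpha>1-1/m$ again follows from (7).

Otherwise let $\hat u=\sqrt{\hat\alpha}$ and $\delta=\delta(\hat u)\le1$. Every $u\in[\hat u+\delta/2,\hat u+\delta]$ yields a good $\alpha$. This interval has probability at least
$$\frac1{2(1+\hat u/\delta)\ln^2(4e/\delta)}.$$
The maximum of two numbers is at least their geometric mean, so $\hat u/\delta\le2mT^{1/4}$. Also $4e/\delta\le22\sqrt{mT}$. Including the factor $\frac12$ from mixing, the good values have total weight at least $1/\big(10mT^{1/4}\ln^2(22\sqrt{mT})\big)$. Now use (13). □

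The algorithms of Theorems 2 and 3(b) keep $O(nt)$ weights, like that of [2]. Their coefficients are one-dimensional integrals that do not depend on the data.

For the log loss, Theorem 1 is exactly optimal. Liu, Attias and Roy [9] express the minimax regret of a general class as a supremum of Shtarkov sums over trees. The next theorem evaluates this supremum for shifting experts and attains it efficiently.

**Theorem 4.** *Consider the log loss on $m$ outcomes, with $2\le m<n$ and $T$ known. Let $b:\{0,1,\dots\}\to(-\infty,\infty]$ be nondecreasing. Some algorithm guarantees $R_T\le b(k)$ simultaneously for all $k$ if and only if*
$$\sum_kN_{T,k}\,e^{-b(k)}\le1.\tag{14}$$
*In that case the algorithm of Theorem 1 does so. Condition (14) is necessary even if $b$ is not monotone. In particular, the minimax regret against sequences with at most $K$ shifts is exactly $\ln\sum_{k\le K}N_{T,k}$.*

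*Proof.* Sufficiency follows from Proposition 1 and Theorem 1.

For necessity, at each trial let the experts in the $j$-th part of the balanced partition give probability one to outcome $j$. Any algorithm then defines a probability distribution $Q$ on words of length $T$. By (8), a word $\boldsymbol y_T$ counted by $N_{T,k}$ is predicted with zero loss by a sequence with exactly $k$ shifts. So $Q(\boldsymbol y_T)\ge e^{-b(k)}$, and summing over all words gives (14).

For the last claim, take $b$ constant up to $K$ and infinite beyond. □

**Theorem 5.** *Consider the log loss on $m$ outcomes, with $2\le m<n$, and let $D=\lceil\log_mn\rceil$.*

*(a) If $T\ge16D$ and an algorithm guarantees $R_T\le B_{T-1}(k)+C$ for all $k$, then*
$$C\ge\tfrac14\ln(T/D)-\ln16.$$
*Hence, for fixed $m$ and $n$ and known $T$, the optimal cost of tuning is $\frac14\ln T+O(1)$.*

*(b) If $m=2$, $n-1$ is a power of two and $T_k\ge\max(2k,1)$, then the second bound of Theorem 2 is within $\ln(8T)$ of the minimax regret for known $T$ and $k$.*

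*Proof.* From a state $(k,s)$, the balanced partition leads without a shift to states whose numbers of leaders sum to $s$ and are each at most $\lceil s/m\rceil$. So if $s\le m^d$, exactly $s$ words of length $d$ lead to $(k,1)$. In particular, $n$ words of length $D$ lead from $(0,n)$ to $(0,1)$.

Let $D'=\lceil\log_m\frac{n-1}{m-1}\rceil\le D$. From $(k,1)$, one letter returns to $(k,1)$. The other letters cause a shift, and lead to states whose numbers of leaders sum to $n-1$ and are each at most $m^{D'}$. So there are $n-1$ words of length $1+D'$ that begin with a shift and end in $(k+1,1)$. After the first $D$ letters, we interleave $k$ such blocks with single letters causing no shift. This gives
$$N_{T,k}\ge n(n-1)^k\binom{T-D-kD'}{k}\qquad\text{if }T-D-kD'\ge k.\tag{15}$$
We also use the standard estimate [4, Lemma 17.5.1]
$$\binom\tau k\ge\frac1{\sqrt{8k}}\Big(\frac\tau k\Big)^k\Big(\frac\tau{\tau-k}\Big)^{\tau-k}\qquad(1\le k<\tau).\tag{16}$$

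(a) Let $K=\lfloor\frac14\sqrt{T/D}\rfloor$, so that $K\ge\frac18\sqrt{T/D}$. For $1\le k\le K$,
$$\frac{\binom{T-(k+1)D}k}{\binom{T-1}k}\ge\Big(1-\frac{(k+1)D}{T-k}\Big)^k\ge1-\frac{2K^2D}{T-K}\ge\frac12.$$
Combining (14), (15) and (16),
$$e^C\ge\sum_{k=1}^KN_{T,k}e^{-B_{T-1}(k)}\ge\sum_{k=1}^K\frac1{2\sqrt{8k}}\ge\frac{\sqrt K}{2\sqrt8}\ge\frac{(T/D)^{1/4}}{16}.$$
The matching upper bound is Theorem 3(a).

(b) If $n-1=2^d$, then $D=d+1$, $D'=d$ and $T-D-kD'=T_k-1$. Since $2k\le T_k$, we have $\binom{T_k-1}k\ge\frac12\binom{T_k}k$. For $k\ge1$, (15) and (16) give
$$\ln N_{T,k}\ge B_{T_k}(k)-\tfrac12\ln T_k-\ln4.$$
For $k=0$ this follows from (15) alone. By Theorem 4, the minimax regret is at least $\ln N_{T,k}$. □

The earlier algorithms cited in Section 1 cannot attain the bound of Theorem 3, however they are analysed. Under the log loss, each predicts with a weighted mean whose weights $v_t$ depend only on past trials. Given $\boldsymbol e_T$, let expert $e_t$ give probability one to a fixed outcome at trial $t$, let the others give it probability zero, and let this outcome occur. The products $\prod_tv_{t,e_t}$ sum to one over all $\boldsymbol e_T$. A guarantee $R_T\le B_{T-1}(k)+C$ therefore forces, by (16),
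$$e^C\ge\sum_{k=1}^{T-2}\frac1{\sqrt{8k}}\ge\sqrt{\frac{T-2}8}.$$
If there are at least $n$ outcomes, the same computation applies to every algorithm, by letting expert $i$ always predict outcome $i$. So the condition $m<n$ cannot be dropped.

Our bounds, like (1), compare the algorithm with sequences of experts. We claim no improvement for the comparison with the realized loss of the best FIXED-SHARE run, which is studied in [11, 12].

## ACKNOWLEDGEMENTS

Indexing the weights by the number of shifts, with a Dirichlet prior on $\alpha$, is taken from [2, 14]. Predicting by normalizing maximal likelihoods, and the summation argument behind (14), are due to Shtarkov [13]. The passage from sets to weights in (11) is the Lovász extension [10]. Counting the continuations that remain consistent with deterministic experts is in the spirit of [3]. A reduction from continuous to binary outcomes, related to Lemma 1, appears in [5].
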